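\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.6cm]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem{example}{Example}[section]

\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\lip}{Lip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bL}{\mathbb{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
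\newcommand{\bigO}{\mathcal{O}}
\newcommand{\img}{\mathbf{i}}
\newcommand{\convp}{\overset{p}{\to}}
\newcommand{\convd}{\overset{d}{\to}}

\begin{document}

\title{Optimal dependence exponents and mixed normal limits for
non-stationary triangular arrays of random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the optimal decay exponents in the central limit theorem of Pan
and Pan for non-stationary triangular arrays of random fields in $\bR^d$. Their
theorem requires the $\eta$-coefficient between one site and a distant set to be
$\bigO(r^{-\beta})$ with $\beta>2d$. We show that $\beta>d$ is enough, on
arbitrary sampling regions and with no rate for the coefficient between two
pairs of sites. The conclusion fails at $\beta=d$. It can even fail when the
one-site coefficient is summable over the lattice. If nothing is assumed about
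pairs, every limit law is a variance mixture of normal laws, and asymptotic
normality is equivalent to the concentration of a block variance estimator. The
proofs rest on a moment inequality whose critical order is optimal. As an
application, we obtain studentized inference for every diverging bandwidth of
smaller order than the $d$-th root of the sample size.
\end{abstract}

\section{Introduction}\label{sec_intro}

Data collected over space and time are naturally described by triangular arrays
of random fields, in which the law of an observation may depend on its location
and on the sample size. Normal approximation for such arrays needs distant
observations to be nearly independent. Independence of two large distant sets is
a strong requirement in dimension $d\geq2$. Since \cite{bolthausen1982}, it has
therefore been common to control only two things: the dependence between one
site and an arbitrary distant set, and the dependence among at most four sites.
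\cite{jenish2009} carried this approach over to non-stationary mixing arrays.

Many models with discrete innovations are not mixing, but are weakly dependent
in the sense of \cite{doukhan1999}; see also \cite{dedecker2007}. In their
Theorem 2, \cite{pan2024} proved a central limit theorem (CLT) of Bolthausen's
type for the $\eta$-coefficients, which we recall in Section \ref{subsec_wd}.
Besides bounded moments of order $m>2$ and a nondegenerate variance, they assume
\begin{equation}\label{eq_panpan}
\begin{aligned}
\bar\eta_{u,v}(r)&=\bigO(r^{-\alpha})\ \text{ for }u+v\leq4,
 &&\text{with }\alpha>\alpha_*:=\frac{m-1}{m-2}\,d,\\
\bar\eta_{\infty,1}(r)&=\bigO(r^{-\beta}), &&\text{with }\beta>2d.
\end{aligned}
\end{equation}
The value $2d$ comes from two competing demands. For a sample of size $N$, the
radius $r$ of the neighbourhoods in Stein's method has to satisfy both
$N\bar\eta_{\infty,1}(r)\to0$ and $r^d=o(N^{1/2})$.

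Related results do not remove this restriction. \cite{doukhan2007} treat
stationary $\lambda$-dependent sequences with decay exponent above $4+2/(m-2)$,
and \cite{kojevnikov2021} treat network data with more than four moments. Both
papers control the dependence between two sets of arbitrary sizes. For
stationary fields on regions with negligible boundary, \cite{dedecker1998}
obtained mixed normal limits from a one-site projective criterion.
\cite{curato2022} verified this criterion when the $\theta$-lex coefficients
decay with exponent above $\alpha_*$. Those coefficients allow every bounded
measurable function of the distant set, with a bound that does not depend on its
size. The $\eta$-coefficients allow only Lipschitz functions, and the bound grows
linearly with the size of the set, so they give no such projective estimate.

In Theorem \ref{thm_clt}, we replace $\beta>2d$ by $\beta>d$. We also replace the
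first line of \eqref{eq_panpan} by a summability condition on $\bar\eta_{1,1}$
together with $\bar\eta_{2,2}(r)\to0$. Two examples in Section
\ref{subsec_critical} show that neither $d$ nor $\alpha_*$ can be lowered, or
even attained. For bounded stationary strongly mixing fields, summability of the
one-site coefficient over the lattice is enough for the criterion of
\cite{dedecker1998}. One might thus expect $\beta>d$ to be replaceable by
$\sum_r r^{d-1}\bar\eta_{\infty,1}(r)<\infty$. Section \ref{subsec_hier} shows
that this is false, even for arrays of signs that satisfy the first line of
\eqref{eq_panpan}.

Theorem \ref{thm_mixed} dispenses with $\bar\eta_{2,2}$ altogether. It identifies
all limit laws as normal variance mixtures and gives a necessary and sufficient
condition for the CLT. It is a non-stationary counterpart, for
$\eta$-coefficients, of the mixed normal limit of \cite{dedecker1998}. It leads
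to a studentized CLT in the spirit of the one proved by \cite{comets1998} for
conditionally centred fields.

Like \cite{bolthausen1982}, \cite{jenish2009} and \cite{pan2024}, we use
truncation and Stein's identity for characteristic functions. The new step is
Theorem \ref{thm_moment}. Using only the one-site coefficient, it shows that the
empirical block variance changes little when the block size is doubled, and it
derives a moment inequality from this. Stein's identity can then be applied to
blocks of any volume $o(N)$, in place of $o(N^{1/2})$.

Section \ref{sec_wd} contains the definitions and examples, and Section
\ref{sec_limit} the limit theorems. Section \ref{sec_app} treats inference for a
mean, and Section \ref{sec_summary} summarizes. All proofs are in Appendix
\ref{sec_proofs}.

We write $|A|_c$ for the cardinality of $A$, $\|\cdot\|_p$ for the $\bL^p$ norm,
and $\img$ for the imaginary unit. Truncation at level $k\geq0$ is
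$\tau_k(x)=(-k)\vee(x\wedge k)$. The letters $C$ and $c$ denote positive finite
constants that may change at each appearance and never depend on the row $n$.

\section{Weakly dependent triangular arrays of random fields}\label{sec_wd}

We equip $\bR^d$ with the maximum metric $\rho$. The next assumption is in force
throughout the paper.

\begin{assumption}\label{ass_lattice}
Distinct points of the countable set $D\subset\bR^d$ are at distance at least
$1$. The sampling regions $D_n\subset D$ are finite, and
$N_n:=|D_n|_c\to\infty$.
\end{assumption}

\noindent No condition is placed on the shape of $D_n$. For a real array
$\{X_{i,n}:i\in D_n,n\geq1\}$, put $S_n=\sum_{i\in D_n}X_{i,n}$ and
$\sigma_n^2=\var(S_n)$.

\subsection{Weak dependence}\label{subsec_wd}

We use the coefficients of \cite{pan2024}. Lipschitz constants refer to the
distance $\sum_j|x_j-y_j|$. Let $\eta_{n,u,v}(r)$ be the least $\eta\geq0$ such
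that
\begin{equation}\label{eq_eta}
\bigl|\cov\bigl(f((X_{i,n})_{i\in U}),\,g((X_{i,n})_{i\in U'})\bigr)\bigr|
\leq\bigl[u\|g\|_\infty\lip(f)+v\|f\|_\infty\lip(g)\bigr]\eta
\end{equation}
for all bounded Lipschitz $f,g$ and all $U,U'\subset D_n$ with $|U|_c=u$,
$|U'|_c=v$ and $\rho(U,U')\geq r$. Set
\[
\bar\eta_{u,v}(r)=\sup_n\eta_{n,u,v}(r),\qquad
\bar\eta_{\infty,1}(r)=\sup_u\bar\eta_{u,1}(r),\qquad
\bar\eta(r)=\sup_{u,v}\bar\eta_{u,v}(r).
\]
These coefficients are nonincreasing in $r$, and $\bar\eta_{u,v}=\bar\eta_{v,u}$.
They do not increase when a $1$-Lipschitz map is applied to each $X_{i,n}$. We
never assume that $\bar\eta(r)\to0$.

\subsection{Three obstructions to asymptotic normality}\label{subsec_critical}

In all examples $D=\bZ^d$ and the variables have mean zero. The first example
concerns the exponent $\beta$. That independence of any fixed number of
variables does not imply the CLT is known; see \cite{bradley2009}. What we need
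in addition is the size of the one-site coefficient.

\begin{example}\label{ex_beta}
Let $D_n=\{1,\ldots,n\}^d$. Under $\prob_0$, let the $X_{i,n}$ be independent
fair signs, and put $T=N_n^{-1/2}S_n$. Choose
$\phi_n(x)=\sum_{j=1}^4c_{j,n}\cos(jx)$ with $\sum_j|c_{j,n}|=1$ so that the three
linear equations $\E_0[T^k\phi_n(T)]=0$, $k=0,2,4$, hold. Give row $n$ the density
$1+\phi_n(T)$ with respect to $\prob_0$. Then:
\begin{enumerate}
\item[(i)] $\sigma_n^2=N_n$, and $\bar\eta_{u,v}(r)=0$ for $u+v\leq4$ and $r\geq1$;
\item[(ii)] $\bar\eta_{\infty,1}(r)=\bigO(r^{-d})$;
\item[(iii)] $\sigma_n^{-1}S_n$ does not converge to $\cN(0,1)$.
\end{enumerate}
\end{example}

The second example concerns $\alpha$. It uses the familiar mechanism of rare
large clusters.

\begin{example}\label{ex_alpha}
Let $m>2$, $b_n=n^{d/(m-2)}$ and $p_n=b_n^{-m}$. Let $D_n$ be a cube made of
$\lceil p_n^{-1/d}\rceil^d$ subcubes, each with $n^d$ sites. On each subcube,
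independently of the others, the field is constant. It equals $b_n$ or $-b_n$
with probability $p_n/2$ each, and $0$ otherwise. Then:
\begin{enumerate}
\item[(i)] $\E|X_{i,n}|^m=1$ and $\sigma_n^2=N_n$;
\item[(ii)] $\bar\eta(r)=\bigO(r^{-\alpha_*})$;
\item[(iii)] $\liminf_n\prob(S_n=0)\geq e^{-1}$.
\end{enumerate}
\end{example}

The third example has an unobserved random network, which does not affect the
law of any single site.

\begin{example}\label{ex_mixed}
Let $D_n=\{1,\ldots,2n\}^d$ and let $(\varepsilon_i)$ be independent fair signs.
Let $V$ be independent of them and uniform on $\{1,2\}$. If $V=1$, put
$X_{i,n}=\varepsilon_i$. If $V=2$, put
$X_{i,n}=\varepsilon_{(2\lceil i_1/2\rceil,i_2,\ldots,i_d)}$, so that matched
neighbours share an innovation. Then:
\begin{enumerate}
\item[(i)] $\bar\eta_{\infty,1}(r)=0$ for $r\geq2$;
\item[(ii)] $N_n^{-1/2}S_n$ converges in law to the equal mixture of $\cN(0,1)$ and $\cN(0,2)$.
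\end{enumerate}
\end{example}

These statements are verified in Section \ref{proof_examples}.

\subsection{A hierarchical array with summable coefficients}\label{subsec_hier}

We now construct an array whose block variance performs a random walk as the
block size grows. Each step of the walk is produced by a perturbation in the far
tails of the block sums, where Lipschitz functions detect it poorly.

Fix a smooth odd function $\psi_1$, compactly supported in $(-1,1)$, with
$\int x\psi_1(x)\,dx=1/2$. For row $n$, put
\[
\psi(x)=n^{-2}\psi_1(x/n),\qquad \chi=-\psi'.
\]
Then $\chi$ is even, $\int\chi=0$ and $\int x^2\chi(x)\,dx=1$. The parameters of
the row are $a\in\bN$ and integers $L_1,\ldots,L_J\geq2$ that are $d$-th powers,
where $J=a^2+1$. Put $\epsilon=1/(2a)$, $R_0=1$ and $R_j=L_1\cdots L_j$. Let $D_n$
be a cube with $R_J$ sites. For $0\leq j\leq J$, let $\cB_j$ be its partition
into cubes with $R_j$ sites.

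Let $v_0=1$ and $v_j=v_{j-1}+\epsilon\xi_j$. Here $\xi_j$ is a fresh fair sign if
$v_{j-1}\in(1/2,3/2)$, and $\xi_j=0$ otherwise. Let $\nu_0$ be the standard normal
density. Given $\nu_{j-1}$, let $\pi_j$ be the density of $L_j^{-1/2}$ times the
sum of $L_j$ independent variables with density $\nu_{j-1}$, and put
\[
\phi_j=\chi/\pi_j,\qquad \nu_j=\pi_j+\epsilon\xi_j\chi.
\]
Conditionally on $\xi=(\xi_1,\ldots,\xi_J)$, let $(G_i)_{i\in D_n}$ have density
$H_1\cdots H_J$ with respect to standard Gaussian measure, where
\begin{equation}\label{eq_H}
H_j=\prod_{B\in\cB_j}\bigl(1+\epsilon\xi_j\phi_j(s_B)\bigr),\qquad
s_B=|B|_c^{-1/2}\sum_{i\in B}G_i.
\end{equation}
Finally, let $X_{i,n}=\operatorname{sign}(G_i+\zeta_i)$. The $\zeta_i$ are uniform
on $[-1,1]$, and are independent of each other and of $(\xi,G)$.

For every $d\geq1$, the parameters can be chosen so that the construction is well
defined and has the following properties.
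\begin{enumerate}
\item[(i)] The $X_{i,n}$ are pairwise independent fair signs, so $\sigma_n^2=N_n$.
Moreover, $\bar\eta_{u,v}(r)=\bigO(r^{-2d}\log r)$ for $u+v\leq4$.
\item[(ii)] $\sum_{r\geq1}r^{d-1}\bar\eta_{\infty,1}(r)<\infty$.
\item[(iii)] $\liminf_n\E\cos(\sigma_n^{-1}S_n)>e^{-1/2}$. In particular, the CLT
fails along every subsequence.
\end{enumerate}
The verification is given in Section \ref{proof_hier}.

\section{Asymptotic theory under one-site weak dependence}\label{sec_limit}

\begin{assumption}\label{ass_beta}
$\bar\eta_{\infty,1}(r)=\bigO(r^{-\beta})$ for some $\beta>d$.
\end{assumption}

For real $h\geq1$, let $\cQ_h$ be the partition of $\bR^d$ into the cubes
$h(z+[0,1)^d)$, $z\in\bZ^d$. For $B\in\cQ_h$, let $B^+$ be the union of the $3^d$
cubes of $\cQ_h$ whose indices are within distance one of the index of $B$. For a
finite family $x=(x_i)_{i\in A}$, write
\begin{equation}\label{eq_W}
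x(B)=\sum_{i\in A\cap B}x_i,\qquad W_h(x)=\sum_{B\in\cQ_h}x(B)\,x(B^+).
\end{equation}
The empirical block variance at scale $h$ is
$V_n(h)=N_n^{-1}W_h((X_{i,n})_{i\in D_n})$.

\begin{theorem}\label{thm_moment}
Let $\{X_{i,n}\}$ be a zero-mean array with $|X_{i,n}|\leq1$ that satisfies
Assumption \ref{ass_beta}, and let $2<p<2\beta/d$. There are constants $C,c$ such
that, for all $n$:
\begin{enumerate}
\item[(i)] $\bigl\|\sum_{i\in A}X_{i,n}\bigr\|_p\leq C|A|_c^{1/2}$ for every
$A\subset D_n$;
\item[(ii)] if $1\leq h\leq\ell\leq N_n^{1/d}$ and $\ell/h$ is a power of two, then
\[
\|V_n(\ell)-V_n(h)\|_{p/2}\leq C\bigl[h^{-c}+(\ell^d/N_n)^c\bigr].
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Part (i) is false for $p>2\beta/d$. To see this, let the field be constant on
$\{1,\ldots,n\}^d$, equal to $\pm1$ with probability $n^{-\beta}/2$ each and to $0$
otherwise. Then $\bar\eta(r)=\bigO(r^{-\beta})$, as in Example \ref{ex_alpha},
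while $\E|S_n|^p=n^{dp-\beta}$. For $d=1$, the critical order is the one found by
\cite{yokoyama1980} for strongly mixing sequences. \cite{doukhan1999} bound even
moments under weak dependence by expanding them. \cite{blanchard2023} bound
moments of random fields by a multiscale martingale decomposition.
\end{remark}

The remaining assumptions are needed for the limit theorems.

\begin{assumption}\label{ass_moment}
For some $m>2$, and with $\alpha_*=d(m-1)/(m-2)$,
\[
\sup_n\sup_{i\in D_n}\E|X_{i,n}|^m<\infty,\qquad
\sum_{r\geq1}r^{\alpha_*-1}\bar\eta_{1,1}(r)<\infty.
\]
\end{assumption}

\begin{assumption}\label{ass_pair}
$\lim_{r\to\infty}\bar\eta_{2,2}(r)=0$.
\end{assumption}

\begin{assumption}\label{ass_var}
$\liminf_{n\to\infty}N_n^{-1}\sigma_n^2>0$.
\end{assumption}

For $d=1$, the series in Assumption \ref{ass_moment} has the form used by
\cite{dedecker2003} for causal coefficients. Our main result is the following.

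\begin{theorem}\label{thm_clt}
Let $\{X_{i,n}\in\bR:i\in D_n,n\geq1\}$ be a zero-mean array that satisfies
Assumptions \ref{ass_beta}--\ref{ass_var}. Then
\[
\sigma_n^{-1}S_n\convd\cN(0,1).
\]
\end{theorem}

\begin{remark}
Condition \eqref{eq_panpan} implies all the dependence conditions above, so
Theorem \ref{thm_clt} contains Theorem 2 of \cite{pan2024}. It also settles which
exponents are admissible. Fix $m>2$ and $\alpha\geq\beta>0$. Consider the
zero-mean arrays with bounded $m$-th moments that satisfy Assumption
\ref{ass_var} and the two $\bigO$-bounds in \eqref{eq_panpan}. By Theorem
\ref{thm_clt} and Examples \ref{ex_beta} and \ref{ex_alpha}, the CLT holds for all
of them if and only if
\[
\alpha>\frac{m-1}{m-2}\,d\qquad\text{and}\qquad\beta>d.
\]
For a bounded array with $\bar\eta(r)=\bigO(r^{-\beta})$, the required exponent is
therefore halved. Example \ref{ex_mixed} shows that Assumption \ref{ass_pair}
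cannot be omitted.
\end{remark}

\begin{corollary}\label{cor_vector}
Let $\{X_{i,n}\in\bR^k\}$ be a zero-mean array that satisfies Assumptions
\ref{ass_beta}--\ref{ass_pair}, with $|\cdot|$ read as the Euclidean norm. Let
$\Sigma_n=\var(S_n)$. If $\liminf_nN_n^{-1}\lambda_{\min}(\Sigma_n)>0$, then
$\Sigma_n^{-1/2}S_n\convd\cN(0,I_k)$.
\end{corollary}

We next describe what happens without Assumptions \ref{ass_pair} and
\ref{ass_var}. Let $h_n\geq1$ be any sequence with
\begin{equation}\label{eq_bandwidth}
h_n\to\infty,\qquad h_n^d/N_n\to0,
\end{equation}
and put $T_n=N_n^{-1/2}S_n$ and $V_n=V_n(h_n)$.

\begin{theorem}\label{thm_mixed}
Let $\{X_{i,n}\in\bR\}$ be a zero-mean array that satisfies Assumptions
\ref{ass_beta} and \ref{ass_moment}.
\begin{enumerate}
\item[(i)] The sequences $(T_n^2)$ and $(V_n)$ are uniformly integrable. Every
subsequential limit in law of $(T_n,V_n)$ has the form $(\sqrt V\,Z,V)$, where
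$V\geq0$ and $Z\sim\cN(0,1)$ is independent of $V$.
\item[(ii)] Under Assumption \ref{ass_var}, we have
$\sigma_n^{-1}S_n\convd\cN(0,1)$ if and only if $N_nV_n/\sigma_n^2\convp1$.
\end{enumerate}
\end{theorem}

\section{An application to inference for a mean}\label{sec_app}

Suppose that we observe $O_{i,n}=\mu+X_{i,n}$, $i\in D_n$, where $\mu$ is unknown
and the errors have mean zero. Let $\widehat\mu_n$ be the sample mean, and let
\[
\widehat V_n=N_n^{-1}W_{h_n}\bigl((O_{i,n}-\widehat\mu_n)_{i\in D_n}\bigr).
\]
This is a block version of the spatial covariance estimator of
\cite{conley1999}. The statistic in (ii) below may be defined arbitrarily on
$\{\widehat V_n\leq0\}$.

\begin{theorem}\label{thm_student}
Suppose that Assumptions \ref{ass_beta} and \ref{ass_moment} and condition
\eqref{eq_bandwidth} hold. Then:
\begin{enumerate}
\item[(i)] $\widehat V_n-V_n\to0$ in $\bL^1$;
\item[(ii)] if $\lim_{\delta\downarrow0}\limsup_n\prob(\widehat V_n\leq\delta)=0$,
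then
\[
(N_n/\widehat V_n)^{1/2}(\widehat\mu_n-\mu)\convd\cN(0,1);
\]
\item[(iii)] if Assumptions \ref{ass_pair} and \ref{ass_var} also hold, then
$N_n\widehat V_n/\sigma_n^2\convp1$, and the condition in (ii) is satisfied.
\end{enumerate}
\end{theorem}

Part (ii) applies to Example \ref{ex_mixed}. There the usual confidence interval
has the correct asymptotic coverage, although $\widehat\mu_n$ is not
asymptotically normal.

\section{Summary}\label{sec_summary}

For non-stationary arrays on arbitrary regions, the critical exponent of the
one-site $\eta$-coefficient is the dimension $d$. Above it, and under Assumption
\ref{ass_moment}, the limit laws of normalized sums are mixed normal, with the
empirical block variance as mixing variable. The coefficient between two pairs
is needed only to make this variable deterministic. At the critical exponent the
CLT can fail, and summability of the coefficient does not restore it. We have
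not determined which slowly varying corrections to $r^{-d}$ suffice. Our
counterexamples at the critical exponents are triangular arrays, and we make no
claim about these endpoints for a single stationary field.

\appendix

\section{Proofs of the lemmas, examples, and theorems}\label{sec_proofs}

We use two counting facts without further comment. A cube of $\cQ_h$, $h\geq1$,
contains at most $(2h)^d$ points of $D$. For $r\geq1$, at most $Cr^{d-1}$ points of
$D$ are at a distance in $[r,r+1)$ from a given site
\citep[Lemma A.1]{jenish2009}.

\begin{lemma}\label{lem_trunc}
Under Assumption \ref{ass_moment}, there are numbers $\delta_k\to0$ such that, for
all $n$, all $k\geq1$ and all $A\subset D_n$,
\[
\var\Bigl(\sum_{i\in A}X_{i,n}\Bigr)\leq C|A|_c,\qquad
\var\Bigl(\sum_{i\in A}[X_{i,n}-\tau_k(X_{i,n})]\Bigr)\leq\delta_k^2|A|_c.
\]
\end{lemma}

\begin{proof}
Omit the index $n$, let $k\geq0$, and put $\widetilde X_i=X_i-\tau_k(X_i)$. For
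real $x,y$ and $b>0$,
\[
|xy-\tau_b(x)\tau_b(y)|\leq x^2\mathbf 1\{|x|>b\}+y^2\mathbf 1\{|y|>b\}.
\]
Integrate this against the joint law of $(\widetilde X_i,\widetilde X_j)$ and
against the product of its marginals. Together with \eqref{eq_eta}, this gives,
for $i\neq j$,
\[
|\cov(\widetilde X_i,\widetilde X_j)|\leq2b\,\bar\eta_{1,1}(\rho(i,j))
+2\E[X_i^2\mathbf 1\{|X_i|>b\}]+2\E[X_j^2\mathbf 1\{|X_j|>b\}].
\]
Fix $R\in\bN$ and $\lambda\geq1$. When $\rho(i,j)\geq R$, take
$b=b_{ij}=\lambda\rho(i,j)^{d/(m-2)}$. At most $C(|x|/\lambda)^{m-2}$ sites
$j\neq i$ satisfy $b_{ij}<|x|$, so
$\sum_{j\neq i}\E[X_i^2\mathbf 1\{|X_i|>b_{ij}\}]\leq C\lambda^{2-m}$. When
$\rho(i,j)<R$, use $\E\widetilde X_i^2\leq C(1\vee k)^{2-m}$. We obtain
\[
\var\Bigl(\sum_{i\in A}\widetilde X_i\Bigr)\leq C|A|_c\Bigl[R^d(1\vee k)^{2-m}
+\lambda\sum_{r\geq R}r^{\alpha_*-1}\bar\eta_{1,1}(r)+\lambda^{2-m}\Bigr].
\]
The first assertion is the case $k=0$, $R=\lambda=1$. For the second, let
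$k\to\infty$, then $R\to\infty$, and then $\lambda\to\infty$.
\end{proof}

\begin{lemma}\label{lem_W}
Let $A\subset D$ have $N$ points, and let $h\geq1$.
\begin{enumerate}
\item[(i)] On $[-1,1]^A$, we have $|W_h|\leq Ch^dN$ and $\lip(W_h)\leq Ch^d$.
\item[(ii)] Let $x,y$ be random families indexed by $A$. Suppose that
\[
\|x(Q)\|_2\vee\|y(Q)\|_2\leq K|A\cap Q|_c^{1/2},\qquad
\|x(Q)-y(Q)\|_2\leq\delta|A\cap Q|_c^{1/2}
\]
for $Q=B$ and $Q=B^+$, for all $B\in\cQ_h$. Then
$\|W_h(x)-W_h(y)\|_1\leq CK\delta N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each $x_i$ occurs in at most $Ch^d$ of the products $x_ix_j$ that make up
$W_h(x)$. This gives (i). Part (ii) follows from the Cauchy--Schwarz inequality
and $\sum_B|A\cap B^+|_c=3^dN$.
\end{proof}

The next two lemmas are used only for the example of Section \ref{subsec_hier}.

\begin{lemma}[\citealp{efron1965}]\label{lem_efron}
Let $y_1,\ldots,y_L$ be independent with log-concave densities, and let $\Phi$ be
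nondecreasing in each argument. Then
$\E[\Phi(y_1,\ldots,y_L)\mid\sum_jy_j=x]$ is nondecreasing in $x$, provided these
expectations exist.
\end{lemma}

\begin{lemma}\label{lem_llt}
Let $\cC$ be the class of even log-concave densities with variance in
$[1/2,3/2]$. For $\nu\in\cC$, let $\nu^{(L)}$ be the density of $L^{-1/2}$ times a
sum of $L$ independent variables with density $\nu$. Then $\nu^{(L)}\in\cC$. As
$L\to\infty$, its characteristic function and its derivatives of orders
$0,\ldots,4$ converge to those of the centred normal density with the same
variance, locally uniformly and uniformly over $\nu\in\cC$.
\end{lemma}

\begin{proof}
Convolution preserves log-concavity, and the members of $\cC$ have uniformly
bounded suprema and fourth moments \citep[Section 5]{lovasz2007}. The total
variation of the function $\nu$ is $2\nu(0)$, so $|\widehat\nu(t)|\leq C/|t|$. Also,
$\nu$ is even, is bounded, and gives mass at least $5/8$ to $[-2,2]$. Hence
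\[
1-|\widehat\nu(t)|\geq\tfrac12\int\sin^2(tx)\nu(x)\,dx\geq c(t^2\wedge1).
\]
The two bounds give $|\widehat\nu(t)|\leq(1+ct^2)^{-1/2}$, and so
$|\widehat\nu(t/\sqrt L)|^L\leq(1+ct^2/6)^{-3}$ for $L\geq6$. By Taylor's formula,
$\widehat\nu(t/\sqrt L)^L$ converges to the normal characteristic function,
locally uniformly in $t$ and uniformly over $\cC$. Fourier inversion completes
the proof.
\end{proof}

\subsection{Proof of results in Section \ref{sec_wd}}

If $X_{i,n}$ is a fair sign, then $g(X_{i,n})=g_0+g_1X_{i,n}$ with
$|g_1|\leq\|g\|_\infty$. For an array of fair signs, it is therefore enough to
prove $|\E[X_{i,n}f]|\leq\eta\,u\lip(f)$ in order to obtain \eqref{eq_eta} with
$v=1$. We omit the index $n$ from the variables.

\subsubsection{Verification of the examples in Section \ref{subsec_critical}}
\label{proof_examples}

\emph{Example \ref{ex_beta}.} Since $\phi_n$ is even, $\phi_n(T)$ is orthogonal
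under $\prob_0$ to all polynomials in $T$ of degree at most four. The $k$-th
elementary symmetric polynomial of the signs is a polynomial of degree $k$ in
$T$. By exchangeability, every product of one to four distinct signs has mean
zero. Thus any four signs are independent, which proves (i).

For (ii), let $N=N_n\geq2$, and let $f$ depend on $u$ sites other than $i$. Let $K$
count the positive signs outside $i$, and put $F(K)=\E_0[f\mid K]$. One passes
from $K$ to $K+1$ by flipping a randomly chosen negative sign, whose position is
uniform over the $N-1$ sites. Hence $|F(K+1)-F(K)|\leq2u\lip(f)/(N-1)$. As
$\E X_i=0$, we may subtract a constant from $f$ so that
$F(\lfloor N/2\rfloor)=0$. Then $\E_0|F(K)|\leq Cu\lip(f)N^{-1/2}$. Since
$\lip(\phi_n)\leq4$,
\[
|\E[X_if]|=\bigl|\E_0\bigl[F(K)\,\E_0(X_i\phi_n(T)\mid K)\bigr]\bigr|
\leq4N^{-1/2}\E_0|F(K)|\leq Cu\lip(f)\,n^{-d}.
\]
Only rows with $n>r$ contribute to $\bar\eta_{\infty,1}(r)$, so (ii) follows.

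Take a subsequence along which the $c_{j,n}$ converge. Then $\phi_n$ converges
uniformly to some $\phi\not\equiv0$. The limit law of $T$ has density $1+\phi$
with respect to $\cN(0,1)$. This proves (iii).

\emph{Example \ref{ex_alpha}.} We have $\E|X_i|^m=p_nb_n^m=1$ and
$\sigma_n^2/N_n=n^dp_nb_n^2=1$. Next,
\[
|\cov(f,g)|\leq2\|g\|_\infty\E|f-f(0)|\leq2u\|g\|_\infty\lip(f)\,p_nb_n,
\qquad p_nb_n=n^{-\alpha_*}.
\]
Sets at distance at least $n$ carry independent variables, so (ii) follows. The
whole row vanishes with probability
$(1-p_n)^{\lceil p_n^{-1/d}\rceil^d}\to e^{-1}$, which gives (iii).

\emph{Example \ref{ex_mixed}.} Given $V$, the variable $X_i$ is a fair sign
independent of all variables at distance at least two. Its conditional law does
not depend on $V$, so the independence also holds unconditionally. This is (i).
Part (ii) is the classical CLT, applied conditionally on $V$.

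\subsubsection{Verification of the example in Section \ref{subsec_hier}}
\label{proof_hier}

Here $C_n$ denotes a constant that depends on $n$ but not on $a$ or on the $L_j$.

\emph{Step 1: the construction is well defined.} By Lemma \ref{lem_llt}, there is
$L_*=L_*(n)$ with the following property. For all $\nu\in\cC$ and $L\geq L_*$, the
density $\pi=\nu^{(L)}$ satisfies
\[
(\log\pi)''(x)\leq-1/2,\qquad|(\log\pi)'(x)|\leq2|x|+1\qquad(|x|\leq n),
\]
and the derivatives of $\phi=\chi/\pi$ of orders $0,\ldots,4$ are bounded by
$C_n$. We take all $L_j\geq L_*$. We fix $a$ so large that
$|\epsilon\phi|\leq1/2$ and $|(\log(1\pm\epsilon\phi))''|\leq1/2$ for all such
$\phi$. Then $\pi\pm\epsilon\chi$ is an even log-concave density. By induction,
$\nu_j$ is positive, has variance $v_j\in[1/2,3/2]$, and belongs to $\cC$. By
scaling,
\begin{equation}\label{eq_small}
\int|\psi|\leq\frac Cn,\qquad
\int|\phi_j'|\,\pi_j\leq\int\bigl[|\chi'(x)|+(2|x|+1)|\chi(x)|\bigr]dx\leq\frac Cn.
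\end{equation}

For fixed $\xi$, let $\prob_j$ have density $H_1\cdots H_j$ with respect to
standard Gaussian measure $\prob_0$. By induction, $\prob_j$ is a probability
measure that depends only on $\xi_1,\ldots,\xi_j$. Under it, the restrictions of
$G$ to the cubes $B\in\cB_j$ are independent and identically distributed, they are
invariant under $G\mapsto-G$, and $s_B$ has density $\nu_j$.

Regard $H_l\cdots H_J$ as a function of $(s_B)_{B\in\cB_l}$. This function and its
partial derivatives up to order four are bounded by a number $K_l$ that depends
only on $n,a,L_{l+1},\ldots,L_J$. We choose $L_J,L_{J-1},\ldots,L_1$ in this
order. Each requirement below asks only that some $L_l$ be large in terms of
$n,a,L_{l+1},\ldots,L_J$.

\begin{claim}\label{clm_mono}
Let $A$ be a union of cubes of $\cB_j$, and let $f$ be a Lipschitz function of
$(G_i)_{i\in U}$ with $U\subset A$. Then
$x\mapsto\E_j[f\mid\sum_{i\in A}G_i=x]$ has Lipschitz constant at most
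$\lip(f)|U|_c/|A|_c$.
\end{claim}

\begin{proof}
We first show, by induction on $j$, that $\E_j[\Phi\mid\sum_{i\in A}G_i=x]$ is
nondecreasing in $x$ for every coordinatewise nondecreasing Lipschitz function
$\Phi$ of $(G_i)_{i\in A}$. Condition on the sums over the cubes of $\cB_j$ in $A$.
The conditional mean of $\Phi$ is nondecreasing in each of these sums. For $j=0$
this is trivial. For $j\geq1$ it follows from the induction hypothesis, because
the cubes are conditionally independent and each has the same conditional law as
under $\prob_{j-1}$. The sums are independent with log-concave densities, so
Lemma \ref{lem_efron} completes the induction.

Now take $\Phi=\lip(f)\sum_{i\in U}G_i\pm f$. The law of $(G_i)_{i\in A}$ is
invariant under a transitive group of permutations of $A$. Thus each $G_i$ has
conditional mean $x/|A|_c$, and the claim follows.
\end{proof}

\emph{Step 2: the one-site coefficient.} Fix $1\leq l\leq J$ and a site $i$. Let
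$B'\in\cB_{l-1}$ and $B\in\cB_l$ contain $i$. Let $U$ be a set of $u$ sites
disjoint from $B'$. We prove that, for Lipschitz $f$,
\begin{equation}\label{eq_hier_main}
\bigl|\E[\tau_1(G_i)f((G_k)_{k\in U})]\bigr|
\leq C\epsilon^2n^{-2}R_l^{-1}u\lip(f).
\end{equation}

Condition throughout on $\xi_1,\ldots,\xi_{l-1}$. Let $s=(s_Q)_{Q\in\cB_l}$, and let
$\bar H(s)$ be the average of $H_l\cdots H_J$ over $\xi_l,\ldots,\xi_J$. The
conditional expectation to be bounded is
\[
I=\E_{l-1}[\tau_1(G_i)f\,\bar H(s)].
\]
If the walk has already stopped, then $\bar H=1$ and $I=0$. So we assume that
$\xi_l$ is a fair sign.

Put $y=s_{B'}$. Let $t$ be the vector $s$ with $s_B$ replaced by
$s_B-L_l^{-1/2}y$. Under $\prob_{l-1}$, the pair $(G_i,y)$ is independent of
$(f,t)$. Define
\[
\Gamma(y)=\E_{l-1}[\tau_1(G_i)\mid y],\qquad F(t)=\E_{l-1}[f\mid t].
\]
The function $\Gamma$ is odd, and $|\Gamma(y)|\leq R_{l-1}^{-1/2}|y|$ by Claim
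\ref{clm_mono}. Apply the same claim to $B\setminus B'$ and to the other cubes of
$\cB_l$. It shows that $F$ is Lipschitz in the coordinate $Q$ with constant
$\Lambda_Q$, where
\[
\Lambda_Q=2R_l^{-1/2}|U\cap Q|_c\lip(f),\qquad
\Lambda:=\sum_Q\Lambda_Q=2R_l^{-1/2}u\lip(f).
\]
By symmetry, $I$ is unchanged when a constant is subtracted from $f$. We may thus
assume that $F(0)=0$, so that $|F(t)|\leq\sum_Q\Lambda_Q|t_Q|$.

Now $I=\E_{l-1}[\Gamma(y)F(t)\bar H(s)]$. Expand $\bar H(s)$ to first order at $t$.
The term of order zero vanishes, and we obtain
\[
|I|\leq CR_l^{-1/2}\Bigl(\bigl|\E_{l-1}[F(t)\partial_B\bar H(t)]\bigr|
+K_lL_l^{-1/2}\Lambda\Bigr).
\]
Replacing $t$ by $s$ in the last expectation changes it by at most
$CK_lL_l^{-1/2}\Lambda$. Hence
\begin{equation}\label{eq_I}
|I|\leq CR_l^{-1/2}\bigl(|I'|+K_lL_l^{-1/2}\Lambda\bigr),\qquad
I'=\E_{l-1}[F(s)\partial_B\bar H(s)].
\end{equation}

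Under $\prob_{l-1}$, the coordinates of $s$ are independent with density $\pi_l$.
Let $\E^\pm$ denote expectation when they are independent with density
$\pi_l\pm\epsilon\chi$. Let $\bar H^\pm$ be the average of $H_{l+1}\cdots H_J$ given
$\xi_l=\pm1$. Differentiating \eqref{eq_H} gives
\begin{equation}\label{eq_Iprime}
I'=\frac12\sum_\pm\Bigl(\E^\pm[F\,\partial_B\bar H^\pm]
\pm\epsilon\int\phi_l'(x)\pi_l(x)\,\E^\pm[F\bar H^\pm\mid s_B=x]\,dx\Bigr).
\end{equation}
We have $\E^\pm\bar H^\pm=1$. The function $\bar H^\pm$ depends on $s$ only through
the sums of level $l+1$. So its first partial derivatives are bounded by
$\kappa=K_{l+1}L_{l+1}^{-1/2}$, where $\kappa=0$ if $l=J$. It follows that
$|\E^\pm[F\,\partial_B\bar H^\pm]|\leq C\kappa\Lambda$. For $|x|\leq n$, it also
follows that
\[
\bigl|\E^\pm[\bar H^\pm\mid s_B=x]-1\bigr|\leq C_n\kappa,\qquad
\bigl|\E^\pm[F\mid s_B=x]\bigr|\leq C_n\Lambda.
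\]
Decompose $F$ and $\bar H^\pm$ into martingale differences along the independent
coordinates $s_Q$, $Q\neq B$. This bounds their conditional covariance given $s_B$
by $\frac32\sum_Q\Lambda_Q\kappa$. Therefore
\[
\bigl|\E^\pm[F\bar H^\pm\mid s_B=x]-\E^\pm[F\mid s_B=x]\bigr|\leq C_n\kappa\Lambda
\qquad(|x|\leq n).
\]
For a Lipschitz function $w$ of one variable,
$|\int w\chi|=|\int w'\psi|\leq\lip(w)\int|\psi|$. Changing the law of one
coordinate at a time, we get
\[
\bigl|\E^+[F\mid s_B=x]-\E^-[F\mid s_B=x]\bigr|\leq2\epsilon\Lambda\int|\psi|.
\]
Inserting these bounds and \eqref{eq_small} into \eqref{eq_Iprime} gives
$|I'|\leq C\epsilon^2n^{-2}\Lambda+C_n\kappa\Lambda$. We require
$(1+C_n)K_jL_j^{-1/2}\leq\epsilon^2n^{-2}$ for every $j$. Then \eqref{eq_I} yields
\eqref{eq_hier_main}.

Given $G$, the signs $X_k$ are independent with means $\tau_1(G_k)$. Averaging a
function of these signs over $(\zeta_k)$ produces a function of $G$ whose
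Lipschitz constant is no larger. So \eqref{eq_hier_main} also bounds
$|\E[X_if((X_k)_{k\in U})]|$. If $\rho(i,U)\geq R_{l-1}^{1/d}$, then
$U\cap B'=\emptyset$. Splitting the sum according to $R_{l-1}\leq r^d<R_l$, we find
\[
\sum_{r\geq1}r^{d-1}\sup_u\eta_{n,u,1}(r)\leq CJ\epsilon^2n^{-2}\leq Cn^{-2}.
\]
Summing over $n$ proves (ii).

\emph{Step 3: at most four sites.} Products of an odd number of distinct signs
have mean zero, by symmetry. For $i\neq k$, let $a_j$ be the average over $\xi$ of
$\E_j[\tau_1(G_i)\tau_1(G_k)]$. If $i$ and $k$ lie in different cubes of $\cB_j$,
then $a_j=0$. If they lie in the same cube, only the factor of $H_j$ belonging to
that cube matters. Since $\E[\xi_j\mid\xi_1,\ldots,\xi_{j-1}]=0$, we then have
$a_j=a_{j-1}$. Hence $\E[X_iX_k]=a_J=0$, and any three signs are independent.

From now on, let $\bar H$ be the average of $H_1\cdots H_J$ over $\xi$. For four
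distinct sites,
\[
\E[X_{i_1}\cdots X_{i_4}]=\E_0[\tau_1(G_{i_1})\cdots\tau_1(G_{i_4})\bar H].
\]
Under $\prob_0$, the four factors are independent and centred. We may therefore
replace $\bar H$ by its mixed difference in these four coordinates, taken between
$0$ and $G_{i_k}$. That difference is at most $K_1R_1^{-2}|G_{i_1}\cdots G_{i_4}|$
in absolute value. Thus, for $L_1$ large,
\[
|\E[X_{i_1}\cdots X_{i_4}]|\leq K_1(L_2\cdots L_J)^2N_n^{-2}\leq N_n^{-2}\log N_n.
\]
For $u+v=4$, expand $f$ and $g$ in \eqref{eq_eta} as multilinear polynomials in
the signs. Only the two top coefficients contribute to the covariance, and they
are bounded by $\lip(f)$ and $\|g\|_\infty$. Hence
$\eta_{n,u,v}(r)\leq N_n^{-2}\log N_n$. Only rows with $N_n>r^d$ contribute to
$\bar\eta_{u,v}(r)$, and (i) follows.

\emph{Step 4: failure of the CLT.} Let $\theta$ be the probability that
$v_{J-1}\in\{1/2,3/2\}$. We have $\E v_{J-1}=1$ and $\var(v_{J-1})\geq\theta/4$.
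Orthogonality of the increments also gives
$\var(v_{J-1})\geq(J-1)\epsilon^2(1-\theta)=(1-\theta)/4$. Hence
$\var(v_{J-1})\geq1/8$.

Let $c_0=\E_0[G_i\tau_1(G_i)]\in(0,1)$. Under $\prob_0$, the pairs
$(G_i,X_i-c_0G_i)$ are independent and identically distributed. Their components
are centred and uncorrelated, with variances $1$ and $1-c_0^2$. Let $L_1\to\infty$
with the other parameters fixed. By the multivariate CLT,
$N_n^{-1/2}\sum_i(X_i-c_0G_i)$ is, under $\prob_0$, asymptotically normal and
asymptotically independent of $(s_B)_{B\in\cB_1}$. The latter vector has fixed
dimension, and $\bar H$ is a bounded Lipschitz function of it, uniformly in $L_1$.
So for $L_1$ large,
\[
\bigl|\E\cos(N_n^{-1/2}S_n)-e^{-(1-c_0^2)/2}\,\E\cos(c_0s_{D_n})\bigr|\leq1/n.
\]
Given $\xi_1,\ldots,\xi_{J-1}$, the variable $s_{D_n}$ has density $\pi_J$. By Lemma
\ref{lem_llt}, for $L_J$ large,
\[
\bigl|\E\cos(c_0s_{D_n})-\E e^{-c_0^2v_{J-1}/2}\bigr|\leq1/n.
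\]
The function $v\mapsto e^{-c_0^2v/2}$ is strongly convex on $[1/2,3/2]$. Therefore
$\E e^{-c_0^2v_{J-1}/2}\geq e^{-c_0^2/2}+c$, and (iii) follows.

\subsection{Proof of Theorem \ref{thm_moment}}

Fix a row and write $X_i=X_{i,n}$. Let $f$ be a real or complex Lipschitz function
on $[-1,1]^U$, and let $\rho(i,U)\geq r\geq1$. Then
\begin{equation}\label{eq_onesite}
\bigl|\E[X_if((X_j)_{j\in U})]\bigr|\leq Cr^{-\beta}|U|_c\lip(f).
\end{equation}
Indeed, we may assume that $f$ is real and $f(0)=0$, so that
$\|f\|_\infty\leq|U|_c\lip(f)$. This settles bounded $r$. For large $r$, extend $f$
by truncating its arguments and apply \eqref{eq_eta} with $g=\tau_1$. No other
dependence property is used in this proof.

Put $q=p/2$ and $\gamma=1\wedge(p-2)$, and define
\[
M=1\vee\max_{\emptyset\neq A\subset D_n}|A|_c^{-1/2}\Bigl\|\sum_{i\in A}X_i\Bigr\|_p.
\]
This number is finite. We first prove (ii) with an extra factor $M^2$, and then
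use that estimate to bound $M$. No constant below depends on $M$.

\begin{claim}\label{clm_bilinear}
Let $A_1,\ldots,A_{2L}\subset D_n$ be at mutual distances at least $h\geq1$.
Suppose that each has at most $b$ points and that their union has at most $w$
points. Put $s_j=\sum_{i\in A_j}X_i$ and $P=\sum_{e=1}^Ls_{2e-1}s_{2e}$. Then, with
$C$ independent of $L$,
\[
\|P\|_q\leq CM^2w\bigl[(b/w)^{\gamma/2}+w^qh^{-\beta}\bigr]^{1/p}.
\]
\end{claim}

\begin{proof}
Let $|s|$ be the Euclidean norm of $s=(s_1,\ldots,s_{2L})$. We have $|s|\leq w$.
Minkowski's inequality in $\bL^q$ gives $\||s|\|_p\leq Mw^{1/2}$. Regard $P$ as a
function of $s$, and put
\[
\Theta(s)=P(s)|s|^{p-4},\qquad\Theta(0)=0.
\]
Since $|P|\leq|s|^2$ and $|\nabla P|=|s|$, we have $|\Theta|\leq|s|^{p-2}$ and, for
$s\neq0$, $|\nabla\Theta|\leq C|s|^{p-3}$. Let $s^e$ be $s$ with the coordinate
$2e-1$ set to zero. Then
\begin{equation}\label{eq_holder}
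|\Theta(s)-\Theta(s^e)|\leq C|s_{2e-1}|^\gamma|s|^{p-2-\gamma}.
\end{equation}
This follows from the gradient bound if $|s_{2e-1}|\leq|s|/2$, and from the bound
on $|\Theta|$ otherwise. Now write
\[
\E[P^2|s|^{p-4}]=\sum_e\E[s_{2e-1}\,s_{2e}\Theta(s^e)]
+\sum_e\E\bigl[s_{2e-1}s_{2e}(\Theta(s)-\Theta(s^e))\bigr],
\]
where the integrand on the left is zero at $s=0$.

The function $s_{2e}\Theta(s^e)$ depends on at most $w$ variables $X_j$, all at
distance at least $h$ from $A_{2e-1}$. Its partial derivatives are bounded by
$C|s^e|^{p-2}\leq Cw^{p-2}$. Apply \eqref{eq_onesite} to each $i\in A_{2e-1}$. This
bounds the first sum by $Cw^ph^{-\beta}$.

By \eqref{eq_holder} and H\"older's inequality, the second sum is at most
\[
CM^pb^{\gamma/2}w^{(p-2-\gamma)/2}\sum_e\bigl(|A_{2e-1}|_c|A_{2e}|_c\bigr)^{1/2}
\leq CM^pw^q(b/w)^{\gamma/2}.
\]
Finally, $|P|^q\leq|P||s|^{p-2}$. By the Cauchy--Schwarz inequality and $M\geq1$,
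\[
\E|P|^q\leq\bigl(\E[P^2|s|^{p-4}]\,\E|s|^p\bigr)^{1/2}
\leq CM^pw^q\bigl[(b/w)^{\gamma/2}+w^qh^{-\beta}\bigr]^{1/2}.
\]
Taking the $q$-th root proves the claim.
\end{proof}

\begin{claim}\label{clm_scales}
Let $A\subset D_n$ have $N$ points, and write $W_h=W_h((X_i)_{i\in A})$. If
$1\leq h\leq\ell\leq N^{1/d}$ and $\ell/h$ is a power of two, then
\[
\|W_\ell-W_h\|_q\leq CM^2N\bigl[h^{-c}+(\ell^d/N)^c\bigr].
\]
\end{claim}

\begin{proof}
It is enough to treat $\ell=2h$. The general case follows by summing two
geometric series.

Write $B_z=h(z+[0,1)^d)$, and take all block sums within $A$. Then $W_h$ is the
sum of $X(B_z)X(B_{z'})$ over the ordered pairs with $\rho(z,z')\leq1$. Likewise,
$W_{2h}$ is the sum over the pairs with
$\rho(\lfloor z/2\rfloor,\lfloor z'/2\rfloor)\leq1$. The second set of pairs
contains the first. So $W_{2h}-W_h$ is a sum over certain pairs with
$2\leq\rho(z,z')\leq3$.

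Classify these pairs by the value of $z'-z$ and by the residue of $z$ modulo
$8\bZ^d$. The number of classes depends only on $d$. Within a class, all the cubes
involved are distinct and at mutual distances at least $h$.

Choose $\kappa>0$ with $(1+\kappa)qd<\beta$. Put $b=(2h)^d$ and
$w=N\wedge4b^{1+\kappa}$. We divide the pairs of a class into at most $3N/w$
groups, each covering at most $w$ points of $A$. If $w=N$, one group suffices.
Otherwise each pair covers at most $2b\leq w/2$ points, and we fill the groups in
turn, closing a group as soon as it covers at least $w/2$ points.

Apply Claim \ref{clm_bilinear} to each group. Since $b/w\leq b/N+b^{-\kappa}$, we
get
\[
\|W_{2h}-W_h\|_q\leq CM^2N\bigl[(h^d/N)^{\gamma/2}+h^{-d\kappa\gamma/2}
+h^{(1+\kappa)qd-\beta}\bigr]^{1/p}.
\]
This proves the claim.
\end{proof}

It remains to bound $M$. Assume that $M>1$. Let $A$ attain the maximum in the
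definition of $M$, and put $N=|A|_c$ and $S=\sum_{i\in A}X_i$. Let $h_0\geq1$ and
$\delta\in(0,1)$ be constants to be chosen, and put $\ell=(\delta N)^{1/d}$. If
$\ell<h_0$, then $M\leq N^{1/2}\leq(h_0^d/\delta)^{1/2}$. Otherwise, choose
$h\in[h_0,2h_0)$ such that $\ell/h$ is a power of two. Claim \ref{clm_scales} and
Lemma \ref{lem_W}(i) give
\begin{equation}\label{eq_Well}
\|W_\ell\|_q\leq CN\bigl[h_0^d+M^2(h_0^{-c}+\delta^c)\bigr].
\end{equation}

Let $\varphi(x)=|x|^{p-2}x$. With sums over $B\in\cQ_\ell$ and block sums taken
within $A$, Taylor's formula gives
\[
|S|^p=\sum_BX(B)\varphi(S)
=\sum_BX(B)\varphi(S-X(B^+))+\varphi'(S)W_\ell+\sum_BX(B)\Delta_B,
\]
where $|\Delta_B|\leq C|X(B^+)|^{1+\gamma}(|S|+|X(B^+)|)^{p-2-\gamma}$. We bound the
expectations of the three terms.

The function $\varphi$ has Lipschitz constant $CN^{p-2}$ on $[-N,N]$. By
\eqref{eq_onesite} and $q<\beta/d$, the first expectation is at most
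$CN^p\ell^{-\beta}\leq C\delta^{-\beta/d}N^q$. By H\"older's inequality, the second
is at most $CM^{p-2}N^{q-1}\|W_\ell\|_q$, and the third is at most
\[
CM^pN^{(p-2-\gamma)/2}\sum_B|A\cap B^+|_c^{1+\gamma/2}\leq CM^pN^q\delta^{\gamma/2}.
\]
Since $\E|S|^p=M^pN^q$, it follows from \eqref{eq_Well} that
\[
M^p\leq C\delta^{-\beta/d}+Ch_0^dM^{p-2}
+C\bigl(h_0^{-c}+\delta^c+\delta^{\gamma/2}\bigr)M^p,
\]
where $C$ does not depend on $h_0$ or $\delta$. Choose $h_0$ large and $\delta$
small, so that the last term is at most $M^p/2$. Then $M$ is bounded independently
of $n$. This proves (i), and (ii) follows from Claim \ref{clm_scales}.

\subsection{Proof of Theorem \ref{thm_mixed}}

Fix $t\in\bR$ and a bounded Lipschitz function $g$ on $\bR$. Constants may now
depend on $t$ and $g$. For integrable $T$ and $V$, define
\[
\cS(T,V)=\E\bigl[(T-\img tV)e^{\img tT}g(V)\bigr].
\]
With $\Delta=|T-T'|+|V-V'|$, we have
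\begin{equation}\label{eq_cont}
|\cS(T,V)-\cS(T',V')|\leq C\E\Delta+C\E\bigl[(|T|+|V|)(\Delta\wedge1)\bigr].
\end{equation}
If $(T,V)$ ranges over a uniformly integrable family, the right-hand side tends
to zero uniformly as $\E\Delta\to0$.

\begin{claim}\label{clm_stein}
The sequences $(T_n^2)$ and $(V_n)$ are uniformly integrable, and
$\cS(T_n,V_n)\to0$.
\end{claim}

\begin{proof}
Write $N=N_n$. Suppose first that $|X_{i,n}|\leq1$. Fix $p\in(2,2\beta/d)$ and put
$\gamma=1\wedge(p-2)$. For $h_0\geq1$ and large $n$, let $h\in[h_0,2h_0)$ be such
that $h_n/h$ is a power of two, and put $V_n'=V_n(h)$. Fix
$\theta\in(1/\beta,1/d)$. Let $\ell$ be the least of the numbers
$h_n,2h_n,4h_n,\ldots$ that is at least $N^\theta$. Then
\begin{equation}\label{eq_ell}
\ell^d/N\to0,\qquad N\ell^{-\beta}\to0.
\end{equation}
Theorem \ref{thm_moment}(ii) gives
\begin{equation}\label{eq_local}
\limsup_n\bigl(\|V_n-V_n'\|_{p/2}+\|V_n(\ell)-V_n'\|_{p/2}\bigr)\leq Ch_0^{-c}.
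\end{equation}
Since $|V_n'|\leq Ch_0^d$, the sequence $(V_n)$ is bounded in $\bL^{p/2}$. By
Theorem \ref{thm_moment}(i), $(T_n)$ is bounded in $\bL^p$. This proves uniform
integrability.

Let $F=e^{\img tT_n}g(V_n')$. For $B\in\cQ_\ell$, let $F_B$ be obtained from $F$ by
setting the variables in $B^+$ to zero. Put
\[
\Delta_B=F-F_B-\img tN^{-1/2}X(B^+)F.
\]
Multiplying by $N^{-1/2}X(B)$ and summing over $B$, we obtain
\begin{equation}\label{eq_stein}
\E[(T_n-\img tV_n(\ell))F]
=N^{-1/2}\sum_B\E[X(B)F_B]+N^{-1/2}\sum_B\E[X(B)\Delta_B].
\end{equation}

By Lemma \ref{lem_W}(i), $\lip(F_B)\leq Ch_0^dN^{-1/2}$. Also, $F_B$ depends only on
sites at distance at least $\ell$ from $B$. By \eqref{eq_onesite}, the first term
on the right of \eqref{eq_stein} is at most $Ch_0^dN\ell^{-\beta}$ in modulus.

The inequality $|1-\img x-e^{-\img x}|\leq2|x|^{1+\gamma}$ and Lemma
\ref{lem_W}(i) give
\[
|\Delta_B|\leq C|N^{-1/2}X(B^+)|^{1+\gamma}+Ch_0^dN^{-1}|D_n\cap B^+|_c.
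\]
Since $2+\gamma\leq p$, Theorem \ref{thm_moment}(i) and H\"older's inequality bound
the second term by
\[
C(\ell^d/N)^{\gamma/2}+Ch_0^d(\ell^d/N)^{1/2}.
\]
Both terms tend to zero by \eqref{eq_ell}. By \eqref{eq_local}, it follows that
$\limsup_n|\cS(T_n,V_n')|\leq Ch_0^{-c}$. Now use \eqref{eq_cont} and
\eqref{eq_local}, and let $h_0\to\infty$. This gives $\cS(T_n,V_n)\to0$. Since $t$
and $g$ are arbitrary, rescaling extends the claim to every uniformly bounded
array.

In general, let $T_{n,k}$ and $V_{n,k}$ be formed from the bounded array
$\tau_k(X_{i,n})-\E\tau_k(X_{i,n})$, which satisfies Assumption \ref{ass_beta}.
Lemmas \ref{lem_trunc} and \ref{lem_W}(ii) give
\begin{equation}\label{eq_truncerr}
\lim_{k\to\infty}\sup_n\bigl(\|T_n-T_{n,k}\|_2+\|V_n-V_{n,k}\|_1\bigr)=0.
\end{equation}
Uniform integrability therefore passes from the bounded case to $(T_n^2)$ and
$(V_n)$. By \eqref{eq_cont}, so does the convergence $\cS(T_n,V_n)\to0$.
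\end{proof}

Let $(T,V)$ be a subsequential limit in law of $(T_n,V_n)$. By Claim
\ref{clm_stein}, $T$ and $V$ are integrable, and $\cS(T,V)=0$ for all $t$ and $g$.
Let $\Phi_V$ be the characteristic function of a regular conditional law of $T$
given $V$. Almost surely, $\Phi_V$ is continuously differentiable and satisfies
\[
\Phi_V'(t)=\img\,\E[Te^{\img tT}\mid V]=-tV\Phi_V(t)
\]
for all rational $t$, and hence for all $t$. Thus $\Phi_V(t)=e^{-t^2V/2}$. Since
$|\Phi_V|\leq1$, we have $V\geq0$. This proves (i).

For (ii), the ratios $\sigma_n^2/N_n$ are bounded by Lemma \ref{lem_trunc}, and
are eventually bounded away from zero. It suffices to consider subsequences
along which $\sigma_n^2/N_n\to v>0$ and $(T_n,V_n)\convd(\sqrt V\,Z,V)$. Along such
a subsequence, the CLT holds exactly when $\E e^{-t^2V/2}=e^{-t^2v/2}$ for all $t$.
By uniqueness of Laplace transforms, this means that $V=v$ almost surely. That is
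equivalent to $N_nV_n/\sigma_n^2\convp1$ along the subsequence.

\subsection{Proof of Theorem \ref{thm_clt} and Corollary \ref{cor_vector}}

Choose any $h_n$ satisfying \eqref{eq_bandwidth}. We show that
\begin{equation}\label{eq_conc}
\|V_n-\E V_n\|_1\to0.
\end{equation}
By \eqref{eq_truncerr} and rescaling, we may assume that $|X_{i,n}|\leq1$. By
\eqref{eq_local}, it is then enough to prove $\var(V_n')\to0$ for each fixed $h_0$.

The variable $N_nV_n'$ is a sum of products $X_{i,n}X_{j,n}$ with
$\rho(i,j)\leq4h_0$. Consider two such products, indexed by $(i,j)$ and $(i',j')$.
If $\rho(i,i')\geq R+8h_0$, then \eqref{eq_eta} bounds their covariance by
$C[\bar\eta_{2,2}(R)+\bar\eta_{\infty,1}(R)]$. The second coefficient covers the
cases $i=j$ and $i'=j'$. Every other covariance is at most one in absolute value.
Hence, for $R\geq1$,
\[
\var(V_n')\leq Ch_0^{2d}\bigl[N_n^{-1}(R+h_0)^d+\bar\eta_{2,2}(R)
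+\bar\eta_{\infty,1}(R)\bigr].
\]
Letting $n\to\infty$ and then $R\to\infty$ proves \eqref{eq_conc}.

Take a subsequence along which $\sigma_n^2/N_n\to v>0$ and
$(T_n,V_n)\convd(\sqrt V\,Z,V)$. By \eqref{eq_conc}, $V$ is constant. By uniform
integrability of $(T_n^2)$, this constant equals $\lim\E T_n^2=v$. So
$\sigma_n^{-1}S_n\convd\cN(0,1)$ along this subsequence. Every subsequence has a
further subsequence of this kind, which proves Theorem \ref{thm_clt}.

For the corollary, fix a unit vector $e\in\bR^k$. For large $n$, the linear maps
$x\mapsto N_n^{1/2}e'\Sigma_n^{-1/2}x$ have uniformly bounded norms. The scalar
array that they produce therefore satisfies Assumptions
\ref{ass_beta}--\ref{ass_pair}, and its sum has variance $N_n$. Theorem
\ref{thm_clt} gives $e'\Sigma_n^{-1/2}S_n\convd\cN(0,1)$. The Cram\'er--Wold
theorem completes the proof.

\subsection{Proof of Theorem \ref{thm_student}}

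By Lemma \ref{lem_trunc}, $\|\widehat\mu_n-\mu\|_2\leq CN_n^{-1/2}$. Let $Q$ be $B$
or $B^+$, with $B\in\cQ_{h_n}$. The sums over $Q$ of $O_{i,n}-\widehat\mu_n$ and of
$X_{i,n}$ differ in $\bL^2$ by at most
\[
CN_n^{-1/2}|D_n\cap Q|_c\leq C(h_n^d/N_n)^{1/2}|D_n\cap Q|_c^{1/2}.
\]
Lemma \ref{lem_W}(ii) gives $\|\widehat V_n-V_n\|_1\leq C(h_n^d/N_n)^{1/2}$, which
proves (i).

By (i) and Theorem \ref{thm_mixed}, the sequence $(T_n,\widehat V_n)$ is tight, and
each of its subsequential limits has the form $(\sqrt V\,Z,V)$. The condition in
(ii) forces $V>0$ almost surely. Since $T_n=N_n^{1/2}(\widehat\mu_n-\mu)$, part (ii)
follows from the continuous mapping theorem. Part (iii) follows from (i), Theorem
\ref{thm_clt} and Theorem \ref{thm_mixed}(ii).

\end{document}
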